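# ON THE PERIODICITY OF INTEGER SOLUTIONS NEAR THE BOUNDARY OF THE OPTIMAL CONE

Claude

*Autonomous unpublished manuscript*

Let $A$ be an integer $m\times(m+n)$ matrix of rank $m$, with columns $\alpha_j$, and let $b$ be an integer $m$-vector. As in Gomory's paper,¹ $P1$ denotes the linear program

$$\text{maximize } cx,\qquad Ax=b,\quad x\ge 0, \tag{1}$$

and $P2$ denotes the same program with $x$ integer. We keep $A$ and $c$ fixed and ask how the optimal solution of $P2$, and its value $z_2(b)$, depend on $b$.

A basis $H$ will be identified with its set of column indices, and $\bar H$ will denote the remaining columns. The columns of $H$ generate a lattice $\mathcal L_H$, whose cosets divide the integer $m$-vectors into $D_H=|\det H|$ *classes*. Let $\Delta$ be the largest $D_H$ and put $L=\log_2 2\Delta$. We fix an optimal basis $B$, that is, one whose relative costs $c^*_j=c_j-c_BB^{-1}\alpha_j$ are all nonpositive. We write $N=\bar B$ and $K^B=\{b: B^{-1}b\ge0\}$.

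Gomory proved that for $b$ deep inside $K^B$, the nonbasic part of an optimal solution can be taken to depend only on the class of $b$. He required $b$ to be at distance $l(D_B-1)$ from the boundary, where $l$ is the greatest length of a nonbasic column. A later form of the hypothesis is that every component of $B^{-1}b$ be at least $\Delta-1$, and this bound is tight.²

Several methods deal with the remaining $b$. Wolsey³ retains the sign conditions on some basic variables, and Hoşten and Thomas⁴ organize the resulting relaxations by standard pairs. Proximity theorems⁵˒⁶ confine the nonbasic part to a finite list, which can be sorted by classes.⁷ All these descriptions solve for variables of an optimal basis. (The formulas of Blair and Jeroslow,⁸ which use nested roundings, are of a different kind.) When $k$ basic variables may be small, such a description can need on the order of $\Delta^k$ nonbasic parts in a class, where Gomory needed one.

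We show that, for fixed $k$, this number falls to the order of $(\log\Delta)^k$ for each class and basis if bases that need not be optimal are also used. This order is best possible. The case $k=0$ is Gomory's theorem, and the case $k=m$ has no hypothesis on $b$.

A *table* for a basis $H$ assigns to each integer $b$ a finite set $Y^H(b)$ of nonnegative integer $n$-vectors $y$ with $b-\bar Hy\in\mathcal L_H$. It must be periodic:

$$Y^H(b+\alpha_i)=Y^H(b),\qquad i\in H.$$

These $y$ are its *entries*, and its *width* is the largest size of a set $Y^H(b)$. Each $y\in Y^H(b)$ gives an integer solution of $Ax=b$, the *candidate*

$$x=(x_H,x_{\bar H})=(H^{-1}(b-\bar Hy),\,y). \tag{2}$$

A family $\mathcal H$ of bases with tables *solves* $b$ if some candidate is optimal for $P2$ whenever $P2$ is feasible. In that case $P2$ is feasible exactly when some candidate is nonnegative, and

$$z_2(b)=\max\{c_HH^{-1}b+(c_{\bar H}-c_HH^{-1}\bar H)y:\ H\in\mathcal H,\ y\in Y^H(b),\ H^{-1}(b-\bar Hy)\ge0\}. \tag{3}$$

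Now let $0\le k\le m$, let $F$ consist of $m-k$ columns of $B$, and put

$$\theta=((4k+1)^k+k)\Delta-1.$$

Let $K^B_F$ be the set of integer $b\in K^B$ with $(B^{-1}b)_i\ge\theta$ for $i\in F$. Throughout, $C$ denotes a positive number depending only on $k$, not necessarily the same at each occurrence.

**THEOREM 1.** *There is a family of at most $C\Delta$ bases, all containing $F$, with tables of width at most $CL^k$, which solves every $b\in K^B_F$. For $k=0$ it consists of $B$ with a table of width 1. For $k=m$ it solves every integer $b$, whether in $K^B$ or not.*

The width bound does not involve $m$ or $n$. Since at most $\binom{n+k}{k}$ bases contain $F$, the total number of entries is $O(\Delta L^k)$ when $n$ and $k$ are fixed. The entries are also small.

**THEOREM 2.** *The tables in Theorem 1 can be chosen so that every entry $y$ for $H$ satisfies*

$$\prod_j(y_j+1)\le CD_HL^k.$$

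As for the arithmetic, Gomory computes his table in $7nD_B$ steps. Up to powers of $L$, the same work per basis suffices here. A step is an arithmetic operation or comparison on numbers, an addition of classes, or a table reference. For each basis treated, we suppose that its simplex tableau and the classes of the columns are available. We also suppose $\Delta$ known, although any integer upper bound can take its place in Theorems 1–3.

**THEOREM 3.** *Let $k\ge1$. In $Cn\Delta$ steps one can list at most $C\Delta$ bases containing $F$, and for each listed $H$ one can compute a table of width at most $CL^{4k+1}$ in $CnD_HL^{4k+3}$ steps, so that this family solves all the $b$ named in Theorem 1.*

The last theorem shows that the width in Theorem 1 has the right order, and that nonoptimal bases are needed to obtain it.

**THEOREM 4.** *Let $k\ge1$. There are examples of each of the following kinds, with $A$ containing an identity matrix and $\Delta$ arbitrarily large.*

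*(a) For any $m\ge k$ and $n=2k$: every family solving all $b\in K^B_F$ has at least $\Delta L^k/C$ entries, and has a table of width at least $L^k/C$.*

*(b) For $m=n=k+1$: $B$ is the only optimal basis, and a table for $B$ alone that solves all $b\in K^B_F$ has width at least $\Delta^k/(k+1)!$.*

The proofs use several earlier ideas. Counting the vectors below an optimal solution goes back to reference 1, and it gives the support bounds of Eisenbrand and Shmonin.⁹ Deng, Mao, and Zhong¹⁰ for one row, and Dhar, Randolph, and Węgrzycki¹¹ for several, show that few supports serve all right-hand sides. Aliev, Averkov, Jones, and Oertel¹² prove product bounds of the kind in Theorem 2, and for the knapsack problem they try each column in turn as the one large variable. Grouping solutions by powers of 2 is a device of Hayes and Larman.¹³ Our main addition is a way of distributing the solutions among the bases so that no class receives many of them.

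We begin with Wolsey's relaxation. Let $J$ be the set of indices outside $F$, and let $G$ be the group of integer $m$-vectors modulo the lattice generated by the columns in $F$. For an integer vector $x$ indexed by $J$, let $f(x)$ be the image of $\sum_J\alpha_jx_j$ in $G$, and let $\bar b$ be the image of $b$. Dropping the sign conditions on $F$ turns $P2$ into

$$\text{maximize } c^*_Nx_N,\qquad f(x)=\bar b,\quad x\ge0 \text{ and integer}. \tag{4}$$

A solution of (4) extends uniquely to an integer solution of $Ax=b$, whose cost is $c_BB^{-1}b+c^*_Nx_N$.

To break ties, we compare lexicographically the vectors

$$\rho(x)=\Big(c^*_Nx_N,\ -\sum_{j\in N}x_j,\ x_N\Big).$$

The map $\rho$ is linear, and $\rho(x)<0$ whenever $x_N\ge0$ and $x_N\ne0$. A solution of (4) is determined by $x_N$, and a set of nonnegative integer vectors has only finitely many componentwise minimal members. Hence (4), when feasible, has exactly one solution with greatest $\rho$. Let $\mathcal O$ be the set of these solutions for all $\bar b$. Then

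$$f\text{ is one-to-one on }\mathcal O,\qquad\text{and}\qquad 0\le x'\le x\in\mathcal O\ \text{ implies }\ x'\in\mathcal O \tag{5}$$

for integer $x'$. Indeed, if $x''$ improved on $x'$, then $x-x'+x''$ would improve on $x$.

Let $V$ be real $m$-space modulo the span of the columns in $F$, a space of dimension $k$. Let $\bar\alpha_j$ be the image of $\alpha_j$ in $V$, and put $\pi(x)=\sum_J\bar\alpha_jx_j$. If $H=F\cup\sigma$ is a basis, with $\sigma\subseteq J$, the $\bar\alpha_i$ for $i\in\sigma$ define coordinates $\xi_i$ on $V$, which we call *$H$-coordinates*. Two elements of $G$ in the same class modulo $\mathcal L_H$ have coordinates differing by integers, and they coincide if their coordinates agree. Therefore one class contains at most

$$\prod_{i\in\sigma}(2R_i+1) \tag{6}$$

elements of $G$ with $|\xi_i|\le R_i$ for all $i\in\sigma$.

Let $H^*$ have the largest absolute determinant $D^*$ among the bases containing $F$. By Cramer's rule, every $\bar\alpha_j$ has its $H^*$-coordinates in $[-1,1]$.

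LEMMA 1. *If $b\in K^B_F$, $x\in\mathcal O$, and $f(x)=\bar b$, then the extension of $x$ is nonnegative, and hence optimal for $P2$.*

*Proof:* We adapt the argument of Eisenbrand and Weismantel.⁶ Let $x^*=(B^{-1}b,0)$ and $u=x-x^*$, with $x$ extended. For $j\in J$, split $u_j$ into $\lfloor|u_j|\rfloor$ unit steps and at most one fractional step, all with the sign of $u_j$. There are at most $k$ fractional steps, since $u_N$ is integer.

The images of the steps in $V$ add up to zero, and each has norm at most 1 in the maximum norm of the $H^*$-coordinates. By the Steinitz lemma,¹⁴ vectors of norm at most 1 with sum zero in a $k$-dimensional normed space can be ordered so that all partial sums have norm at most $k$. Take such an order and delete the fractional steps. The partial sums, including the empty one, now have norm at most $2k$.

If at least $(4k+1)^kD^*$ steps remain, then by (6) two partial sums agree in $G$. The steps between them add up to a nonzero vector that extends to an integer $g$ with $Ag=0$. For $j\in J$, $g_j$ lies between $0$ and $u_j$. Thus $x-g$ is nonnegative on $J$ and $g_N\ge0$. Also $g_N\ne0$, since $B$ is nonsingular. So $\rho(x-g)>\rho(x)$, a contradiction. Hence

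$$\sum_J|u_j|\le(4k+1)^kD^*+k-1. \tag{7}$$

Solve $Au=0$ for the variables of $H^*$. The coefficients are at most $\Delta/D^*$ in absolute value, so (7) gives $|u_i|\le\theta$ for $i\in F$. This proves the lemma.

It now suffices to construct tables that *cover* $\mathcal O$, in the sense that for each $x\in\mathcal O$ some $H$ has $x_{\bar H}$ as an entry. When $k=m$, problem (4) is $P2$ itself for every $b$, and Lemma 1 is not needed.

When $k=0$, (5) shows that $\mathcal O$ is a table of width 1 for $B$ and that $\prod(y_j+1)\le D_B$. Moreover, (7) reads $\sum y_j\le D_B-1$, so Gomory's distance condition is sufficient as well. From here on $k\ge1$.

The *type* of $x\in\mathcal O$ is the vector $w$ in which $w_j$ is the largest power of 2 not exceeding $x_j+1$. Thus

$$w_j-1\le x_j\le2w_j-2.$$

For a type $w$, put

$$S=(B\setminus F)\cup\{j:w_j>1\},\qquad s=|S|,\qquad v_j=\tfrac12w_j\bar\alpha_j,\qquad Z=\sum_{j\in S}[-1,1]v_j.$$

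Then $Z$ is a symmetric convex body in $V$. By John's theorem,¹⁵ $V$ has a Euclidean norm in which $Z$ contains the unit ball and lies in the ball of radius $\sqrt k$. All lengths and volumes belonging to the type $w$ are taken in this norm. For each unit vector $e$,

$$1\le\sum_S|\langle v_j,e\rangle|\le\sqrt k,\qquad\text{and so}\qquad\sum_S|v_j|\le k^{3/2}. \tag{8}$$

If $x$ has type $w$ and $0\le x'\le x$, then $\pi(x')\in4Z$, so

$$|\pi(x')|\le4\sqrt k. \tag{9}$$

For a $k$-element set $\sigma\subseteq S$, write $U_\sigma=\sum_{i\in\sigma}[0,1]v_i$. A zonotope can be dissected into parallelepipeds with each basis used once.¹⁶ We need a variant that uses only bases far from degenerate.

LEMMA 2. *There are $\beta\ge1$ and $\delta>0$, depending only on $k$, with the following property. For each type one can choose a collection of $k$-element sets $\sigma\subseteq S$, called admissible, and one translate $P_\sigma$ of each corresponding $U_\sigma$, so that*

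*(i) the $P_\sigma$ together cover a cube of side $\delta$;*

*(ii) if $\sigma$ is admissible and $i\in\sigma$, then $|v_i|\ge1/(4s)$, and $|t_i||v_i|\le\beta\,|\sum_{j\in\sigma}t_jv_j|$ for all real $t_j$.*

*Proof:* Put $\gamma=(2k^2)^k$ and $\varepsilon=1/(2\gamma\sqrt k)$. Divide the unit sphere into $M$ sets of diameter at most $\varepsilon$, where $M$ depends only on $k$, and put $\eta=1/(4M)$. Discard the $v_j$ shorter than $1/(4s)$. Sort the others into $M$ groups by direction, and discard each group of total length less than $\eta$. The total length discarded is at most $1/2$. By (8), for each unit vector $e$ some remaining $v_j$ has

$$|\langle v_j,e\rangle|\ge|v_j|/(2k^{3/2}).$$

We can therefore choose directions $e_1,\dots,e_k$ of remaining vectors, each at distance at least $1/(2k^{3/2})$ from the span of its predecessors. This distance exceeds $\varepsilon$, so they come from different groups. The matrix $E=(e_1,\dots,e_k)$ has $|\det E|\ge(2k^{3/2})^{-k}$ and $\|E\|\le\sqrt k$. Hence $\|E^{-1}\|\le\gamma$.

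Call $\sigma$ admissible if it takes one vector from each of these $k$ groups. The matrix of the directions of these vectors differs from $E$ by at most $\varepsilon\sqrt k=1/(2\gamma)$ in norm. This gives (ii) with $\beta=2\gamma$.

For (i), lay the vectors of the $r$th group end to end. Let $\Gamma_r(t)$ be the point at arc length $t$ on this path, and put

$$\Phi(t_1,\dots,t_k)=\sum_r\Gamma_r(t_r),\qquad 0\le t_r\le\eta.$$

The sum of one edge from each path is a translate $P_\sigma$ of $U_\sigma$, and these translates cover the image of $\Phi$. The map $\Phi(t)-Et$ has Lipschitz constant at most $1/(2\gamma)$. Let $t^0$ be the center of $[0,\eta]^k$, and suppose $|p-\Phi(t^0)|\le\eta/(4\gamma)$. The map

$$t\mapsto t-E^{-1}(\Phi(t)-p)$$

has Lipschitz constant at most $1/2$ and moves $t^0$ by at most $\eta/4$. It therefore has a fixed point in the ball of radius $\eta/2$ about $t^0$, and there $\Phi(t)=p$. So the image of $\Phi$ contains a ball of radius $\eta/(4\gamma)$, and (i) holds with $\delta=\eta/(2\gamma\sqrt k)$. This proves the lemma.

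Fix these choices for every type. Let $x\in\mathcal O$ have type $w$ and let $\sigma$ be admissible. By (ii), $H=F\cup\sigma$ is a basis. For $i\in\sigma$, let $R_i$ be the least power of 2 that is at least $2\sqrt k\,\beta w_i/|v_i|$. It depends only on $w$ and $\sigma$. Since $1/(4s)\le|v_i|\le\sqrt k$,

$$w_i\le R_i\le Csw_i,\qquad |v_i|\le Cw_i/R_i. \tag{10}$$

By (9) and (ii), the $H$-coordinates of $\pi(x')$ satisfy

$$|\xi_i|\le R_i\qquad\text{whenever }0\le x'\le x. \tag{11}$$

Counting these $x'$ by (5) and (6) gives $\prod_J(x_j+1)\le D_H\prod_\sigma(2R_i+1)$. As $w_i\le x_i+1$, it follows that

$$\prod_{j\notin H}(x_j+1)\le CD_Hs^k.$$

At least $s-2k$ factors on the left are 2 or more. So $2^{s-2k}\le C\Delta s^k$, and since $s^k\le C2^{s/2}$ we obtain

$$s\le CL,\qquad \prod_{j\notin H}(x_j+1)\le CD_HL^k. \tag{12}$$

Every entry of our tables will be such an $x_{\bar H}$, so (12) will give Theorem 2.

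Let $\mathcal H$ consist of the bases $H\supseteq F$ for which the 0–1 vector with support $H\setminus B$ lies in $\mathcal O$. By (5), it includes $F\cup\sigma$ for every admissible $\sigma$. These 0–1 vectors have $H^*$-coordinates in $[-k,k]$, so by (5) and (6) there are at most $(2k+1)^k\Delta$ of them. Each can be completed from $B\setminus F$ in at most $2^k$ ways. Hence $|\mathcal H|\le C\Delta$.

Choose an integer $T\le C\Delta L^k$ larger than all the products in (12), and let $\mathcal O_T$ consist of the members of $\mathcal O$ with no component above $T$. A *corner* is a pair $(\sigma,x)$ in which $x\in\mathcal O_T$, $\sigma$ is admissible for the type $w$ of $x$, and $x_i=w_i-1$ for $i\in\sigma$. The tables will be formed from a random selection of corners.

For each of the finitely many types $w$ in $\mathcal O_T$, take the lattice generated by the edges of the cube in Lemma 2. Shift it by a uniformly distributed point of that cube, independently for different types, and call the result $\Lambda_w$. The sets $P_\sigma+\lambda$, with $\sigma$ admissible and $\lambda\in\Lambda_w$, cover $V$. Put

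$$Q_\sigma=\{p-2u:\ p\in P_\sigma,\ u\in U_\sigma\},$$

which is a translate of $3U_\sigma$. A corner $(\sigma,x)$ of type $w$ is *selected* if $\pi(x)\in Q_\sigma+\Lambda_w$. In that case we enter $x_{\bar H}$ in the table of $H=F\cup\sigma$, under its class.

These tables cover $\mathcal O$ for every choice of shifts. If $x\in\mathcal O_T$, then $\pi(x)$ lies in some $P_\sigma+\lambda$ belonging to its type. Lower $x_i$ to $w_i-1$ for each $i\in\sigma$. This preserves the type and subtracts from $\pi(x)$ a point of $2U_\sigma$, so it produces a selected corner with the same $x_{\bar H}$. For general $x\in\mathcal O$, first replace each $x_j$ by $\min(x_j,T)$. The entry covering the new vector has all its components below $T$, so the replacement changed nothing outside $H$.

It remains to bound the width. Fix $H=F\cup\sigma$ and a class modulo $\mathcal L_H$. Let $X_w$ be the number of selected corners $(\sigma,x)$ of type $w$ with $f(x)$ in this class, and put $X=\sum_wX_w$. We will show that

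$$X_w\le C_1,\qquad \mathbf E X\le CL^k, \tag{13}$$

where $C_1$ depends only on $k$.

By (8), $Q_\sigma$ has diameter at most $3k^{3/2}$, so at most $C$ of the sets $Q_\sigma+\lambda$ meet the ball (9). Each is a union of $3^k$ translates of $U_\sigma$. Suppose that two corners $(\sigma,x)$ and $(\sigma,x')$ counted by $X_w$ have their images in the same translate. The $H$-coordinates $d_i$ of $\pi(x)-\pi(x')$ are integers with $|d_i|\le w_i/2$, and hence $|d_i|\le w_i-1$. Subtract the positive part of $d$ from $x_\sigma$ and the negative part from $x'_\sigma$. We obtain two members of $\mathcal O$ with the same image in $G$. By (5) they are equal, so $x$ and $x'$ agree outside $\sigma$, and thus $x=x'$. This proves the first bound in (13).

By (10), the probability that a corner is selected is at most

$$\frac{\operatorname{vol}Q_\sigma}{\delta^k}\le C\prod_{i\in\sigma}|v_i|\le C\prod_{i\in\sigma}\frac{w_i}{R_i}. \tag{14}$$

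Consider together all the corners $(\sigma,x)$ in our class, of whatever type, that have a given vector $R=(R_i)$. Attach to each the box of integer vectors $x'$ that agree with $x$ outside $\sigma$ and satisfy

$$\lfloor w_i/2\rfloor\le x'_i\le w_i-1,\qquad i\in\sigma.$$

The box has at least $\prod_\sigma(w_i/2)$ points. These ranges are disjoint for different powers of 2, so different corners have disjoint boxes. All the points lie in $\mathcal O$, belong to our class, and satisfy (11). Hence, by (5) and (6),

$$\sum_{\text{corners}}\ \prod_{i\in\sigma}\frac{w_i}{2}\le\prod_{i\in\sigma}(2R_i+1).$$

The probabilities (14) for one $R$ therefore total at most $C$. Each $R_i$ is a power of 2 between 1 and $CL(T+1)$, so there are at most $CL^k$ vectors $R$. This proves the second bound in (13).

The $X_w$ are independent, and $\exp t\le1+2t$ for $0\le t\le1$. Thus $\mathbf E\exp(X/C_1)\le\exp(2\mathbf EX/C_1)$, and Markov's inequality gives

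$$\Pr(X\ge2\mathbf EX+C_1t)\le\exp(-t).$$

There are at most $C\Delta^2$ pairs consisting of a basis in $\mathcal H$ and one of its classes. If $t$ is a sufficiently large multiple of $L$, then with positive probability none of these events occurs. For such a choice of shifts, every table has width at most $CL^k+CL\le CL^k$. Theorems 1 and 2 are proved.

For Theorem 3 we compute tables containing the entries of all corners, selected or not. The method is dynamic programming with rounded data, as in the knapsack approximation scheme of Ibarra and Kim.¹⁷ Here the result is exact, because the variables in $\sigma$ absorb the rounding error.

Fix $H=F\cup\sigma$ and put $h=\lceil\log_2T\rceil$. Carry out the following calculation for each of the at most $CL^k$ choices of powers of 2, $w_i\le T+1$, $i\in\sigma$.

An *item* is a vector with a single nonzero component, which lies outside $H$ and is a power of 2 less than $T$. We admit only items whose images have $H$-coordinates $|\xi_i|\le CLw_i$, the constant being that of the bound $R_i\le CLw_i$ from (10) and (12). There are at most $nh$ items. The *label* of an item is the vector $(\lfloor h\xi_i/w_i\rfloor)_{i\in\sigma}$. The *state* of a sequence of $r\le h$ items consists of $r$, the class of their sum, and the sum of their labels. The label sums have components at most $CL^3$ in absolute value, so there are at most $CL^{3k+1}$ states for each class.

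For each state that can be reached, keep the sum $y$ of a sequence maximizing $\rho(\kappa(y))$, where

$$\kappa(y)=(-H^{-1}\bar Hy,\ y),$$

and enter $y$ in the table. Since $\rho$ and $\kappa$ are linear, the best sums of $r$ items are found by adding one item to the best sums of $r-1$ items. An addition or comparison takes at most $CL$ steps, because $\kappa(y)_N$ has at most $h+k$ nonzero components. Over all choices of the $w_i$, the width is at most $CL^{4k+1}$ and the work is at most $CnD_HL^{4k+3}$.

Now let $(\sigma,x)$ be a corner, put $y=x_{\bar H}$, and consider the calculation for the $w_i$ of its type. The binary expansions of the $y_j$ express $y$ as a sum of $r$ items, with $2^r\le\prod(y_j+1)<T$. These items are admitted, by (11). Let $y'$ be the sum kept for their state.

The $H$-coordinates $d_i$ of $\pi(y)-\pi(y')$ are integers, because the classes agree. They satisfy $|d_i|<w_i$, because the label sums agree and each item has a rounding error in $[0,w_i/h)$. Since $x_i=w_i-1$, the vector $x'=(x_\sigma+d,\,y')$ is nonnegative. Moreover $f(x')=f(x)$, and

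$$\rho(x')-\rho(x)=\rho(\kappa(y'))-\rho(\kappa(y))\ge0.$$

As $x\in\mathcal O$, we must have $x'=x$. So $y$ is in the table.

To list the bases, use the same recursion without rounding. For each $r\le k$, and each element of $G$ that is the image of a sum of $r$ columns of $N$, keep the representation by $r$ columns with greatest $\rho$. An element of $G$ is recorded by its class modulo $\mathcal L_B$ and its $B$-coordinates. By (6), applied to $H^*$, at most $C\Delta$ vectors are kept, and the work is at most $Cn\Delta$. They include every 0–1 vector of $\mathcal O$ supported on at most $k$ indices of $N$. Completing their supports to bases by $F$ and subsets of $B\setminus F$ gives at most $C\Delta$ bases, among them all of $\mathcal H$. Theorem 3 follows.

To prove Theorem 4(a), let $q<p$ be large consecutive Fibonacci numbers and let $\tau=(1+\sqrt5)/2$. Then $p\le2q$ and $|p-\tau q|\le1/q$. Let $u,v$ be integers with $0<\mu=\max(|u|,|v|)\le q/2$. The product $(v+\tau u)(v-u/\tau)=v^2+uv-u^2$ is a nonzero integer, so $|v+\tau u|\ge1/(2\mu)$. Therefore

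$$|pu+qv|\ge\frac q{2\mu}-\frac\mu q\ge\frac q{4\mu}. \tag{15}$$

Consider the one-row problem

$$\text{maximize } px_1+qx_2,\qquad px_1+qx_2+x_3=b. \tag{16}$$

For each power of 2, $t$, with $\sqrt q\le t\le q/12$, let $W_t$ be the set of integer points with

$$t\le x_1,x_2<2t,\qquad 0\le x_3<q/(24t).$$

Every point of $W_t$ is the unique integer optimum for its own $b$. Indeed $b<6tq$, so any other solution differs from it in the first two components by a pair $(u,v)$ with $0<\mu<6t$. If that solution were at least as good, we would have $0\le pu+qv\le x_3<q/(24t)$, contrary to (15). The set $W_t$ has at least $tq/24$ points, and at most $t$ of them lie on any line parallel to a coordinate axis.

Take $k$ independent copies of (16). If $m>k$, add $m-k$ equations $x_i=b_i$ in new variables of cost zero. These variables make up $F$, and we give each the value $\theta$. Then $\Delta=p^k$. The columns with coefficient $p$, together with $F$, form an optimal basis $B$, and $K^B$ is the nonnegative orthant.

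Every basis takes one column from each equation. An entry of any table thus fixes two of the three variables in each copy of (16), and in particular fixes $x_1$ or $x_2$. Consequently its candidates meet at most one of the products $W_{t_1}\times\dots\times W_{t_k}$, and meet it in at most $t_1\cdots t_k$ points. Each product therefore needs at least $(q/24)^k$ entries of its own.

There are at least $(\frac12\log_2q-5)^k$ products, so there are at least $\Delta L^k/C$ entries. All the bases together have only $(p+q+1)^k\le C\Delta$ classes. Some class therefore has at least $L^k/C$ entries, which proves (a).

For (b), maximize $-2y_0-y_1-\dots-y_k$ subject to

$$Dx_0+y_0+y_1+\dots+y_k=b_0,\qquad x_i+y_i=b_i,\quad i=1,\dots,k.$$

With $D$ replaced by 1 the matrix is totally unimodular, so $\Delta=D$. Let $B$ consist of the $x$-columns and let $F$ be the column of $x_0$. The nonbasic relative costs are negative and $K^B$ contains every column, so $B$ is the only optimal basis.

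Take any nonnegative integer $y$ with $\sum_0^ky_i\le D-1$. Put $x_0=\theta$ and $x_1=\dots=x_k=0$, and let $b\in K^B_F$ be the resulting right-hand side. Any feasible integer $y'$ for this $b$ has $\sum_0^ky'_i\ge\sum_0^ky_i$, since the two sums are congruent modulo $D$. It also has $y'_i\le y_i$ for $i\ge1$. The objective equals $-2\sum_0^ky'_i+\sum_1^ky'_i$, so $y$ is the unique optimum. A table for $B$ thus needs at least $\binom{D+k}{k+1}\ge D^{k+1}/(k+1)!$ entries in its $D$ classes. This proves (b).

In summary, the calculation is: (i) find an optimal basis $B$ and choose $F$; (ii) list the bases and compute their tables, once for all $b$; (iii) for a given $b$, form the candidates (2); (iv) among those that are nonnegative outside $F$, take the one with greatest $\rho$. If there is none, $P2$ is infeasible. Otherwise the chosen candidate solves (4), and it is optimal for $P2$ whenever its components in $F$ are also nonnegative. Lemma 1 guarantees this for $b\in K^B_F$, and when $F$ is empty there is nothing to check.

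---

¹ Gomory, R. E., "On the relation between integer and noninteger solutions to linear programs," *Proc. Nat. Acad. Sci.*, **53**, 260–265 (1965).

² Gribanov, D., D. Malyshev, and P. Pardalos, "Diagonal Frobenius number via Gomory's relaxation and discrepancy," arXiv:2509.05629 (2025), Section 4, and the earlier work cited there.

³ Wolsey, L. A., "Extensions of the group theoretic approach in integer programming," *Management Sci.*, **18**, 74–83 (1971).

⁴ Hoşten, S., and R. R. Thomas, "Gomory integer programs," *Math. Programming*, **96**, 271–292 (2003).

⁵ Cook, W., A. M. H. Gerards, A. Schrijver, and É. Tardos, "Sensitivity theorems in integer linear programming," *Math. Programming*, **34**, 251–264 (1986).

⁶ Eisenbrand, F., and R. Weismantel, "Proximity results and faster algorithms for integer programming using the Steinitz lemma," *ACM Trans. Algorithms*, **16**, no. 1 (2019).

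⁷ Bach, E., F. Eisenbrand, T. Rothvoss, and R. Weismantel, "Forall-exist statements in pseudopolynomial time," arXiv:2311.07214.

⁸ Blair, C. E., and R. G. Jeroslow, "The value function of an integer program," *Math. Programming*, **23**, 237–273 (1982).

⁹ Eisenbrand, F., and G. Shmonin, "Carathéodory bounds for integer cones," *Operations Res. Letters*, **34**, 564–568 (2006).

¹⁰ Deng, M., X. Mao, and Z. Zhong, "On problems related to unbounded SubsetSum: a unified combinatorial approach," arXiv:2202.13484 (2022).

¹¹ Dhar, A., T. Randolph, and K. Węgrzycki, "Integer programming with polyhedral constraints on the image," arXiv:2611.17311 (2026).

¹² Aliev, I., G. Averkov, W. Jones, and T. Oertel, "Optimal proximity bound and product function estimates in integer linear programming," arXiv:2606.13579 (2026).

¹³ Hayes, A. C., and D. G. Larman, "The vertices of the knapsack polytope," *Discrete Appl. Math.*, **6**, 135–138 (1983).

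¹⁴ Grinberg, V. S., and S. V. Sevast'yanov, "Value of the Steinitz constant," *Functional Anal. Appl.*, **14**, 125–126 (1980).

¹⁵ John, F., "Extremum problems with inequalities as subsidiary conditions," in *Studies and Essays Presented to R. Courant* (New York: Interscience, 1948), pp. 187–204.

¹⁶ Shephard, G. C., "Combinatorial properties of associated zonotopes," *Canad. J. Math.*, **26**, 302–321 (1974).

¹⁷ Ibarra, O. H., and C. E. Kim, "Fast approximation algorithms for the knapsack and sum of subset problems," *J. ACM*, **22**, 463–468 (1975).
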